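# Width Lower Bounds for Representing Shallow Networks by Deep Networks with ReLU$^k$ Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how narrow a deep ReLU$^k$ network can be if it has to reproduce a shallow ReLU$^K$ network with $n$ neurons in a fixed dimension $d\ge2$. He, Mao and Xu achieved width $\mathcal O(n)$, while counting parameters excludes only width $o(\sqrt n)$. We show that parameter counting gives the wrong answer for two hidden layers. Exact representation can require width $n^{(3d-2)/(5d-3)}\ge n^{4/7}$, up to a constant, even for ReLU and with no restriction on the weights. For sparse networks with $\mathcal O(n)$ nonzero weights we find the optimal width. For a typical shallow network it has order $n^{d/(d+1)}$, both for exact representation and for approximation to arbitrary accuracy. If $K<k^2$, some shallow networks need a linear number of neurons for exact representation at every depth. Finally, the construction that matches our lower bound improves the approximation rate of He, Mao and Xu on variation spaces by a power of the width.

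## 1 Introduction

Much of the theory of depth concerns functions that are cheap for deep networks and expensive for shallower ones [7, 16, 18]. For classical smoothness classes, depth also reduces the number of neurons. A deep network of width $w$ has about $w^2$ weights per layer, and the optimal rates show that all of them can be used [14, 15]. It is less clear how much can be saved when the target is itself a shallow network.

A shallow ReLU network can be simulated with width $\mathcal O(d)$ by evaluating its neurons one after another [10]. Lu et al. [13] asked how costly such narrowing must be, and Vardi, Yehudai and Shamir [19] showed that the cost in parameters is small. These constructions do not reduce the number of neurons. In dimension one, Daubechies et al. [5] represented every ReLU network with $n$ neurons using two hidden layers of width $\mathcal O(\sqrt n)$. This is optimal because $n$ free parameters have to be stored. As far as we know, no better lower bound has been proved for this problem in any fixed dimension.

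For higher powers, He, Mao and Xu [11, Lemma 3] constructed a ReLU$^k$ architecture of depth $L$ and width $2(k+1)n$, with $\mathcal O(n)$ nonzero parameters, for the shallow ReLU$^K$ networks of width $n$ with $K\in\{k,\dots,k^L\}$. Using a theorem of Siegel and Xu [17], they deduced the rate $n^{-\frac12-\frac{2K+1}{2d}}$ on the corresponding variation spaces.

In this paper we ask how far that width can be lowered. Our first result is a trade-off for exact representation with two hidden layers. If the widths are $n_1\le cn$ and $n_2$, and at most $\rho n$ weights join the two layers, then
$$n_1\,n_2^{\,d}\,\rho^{2(d-1)}\gtrsim n^d .$$
This exceeds the counting bound by a power of $n$ even for fully connected networks. For bounded $\rho$, which is the parameter budget of [11], it gives width $n^{d/(d+1)}$. Our second main result shows that this width is necessary for typical shallow networks, even in the limit of arbitrarily accurate approximation, and that it is also sufficient for them.

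Both lower bounds regard the weights entering a second-layer neuron as a code for the hyperplanes on which that neuron vanishes. A network that is too narrow yields a code that can be decoded locally in too many ways. Measuring information by transcendence degree is classical [4]. To rule out the code, we use the change of inner product of Barthe and Forster [2, 9], in the spirit of the Sylvester–Gallai bounds of [1, 6], and the sampling argument of Katz and Trevisan [12]. Tiny regions, of which a hyperplane can meet only few, also appear in [16].

Section 2 treats exact representation. Section 3 determines the optimal width for equidistributed shallow networks. Section 4 gives the application to variation spaces, and Section 5 lists what remains open. We first fix the notation.

**Definition 1.** For an integer $k\ge1$, let $\sigma_k(t)=\max(t,0)^k$, applied to vectors coordinatewise. Let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P_D$ be the space of polynomials of degree at most $D$ on $\mathbb R^d$.

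**Definition 2 (ReLU$^k$ networks).** The class $\Sigma_n^K$ consists of the functions
$$f=\sum_{i=1}^n a_i\sigma_K(\ell_i),\qquad \ell_i(x)=\omega_i\cdot x+b_i,\qquad x\in\mathbb B^d. \tag{1.1}$$
A ReLU$^k$ network of depth $L$ computes $c\cdot h_L(x)$, where $h_0(x)=x$ and $h_i=\sigma_k(A_ih_{i-1}+\mathbf b_i)\in\mathbb R^{n_i}$. Its width is $\max_i n_i$. We write $\Sigma^k_{n_1,n_2}[W]$ for the functions on $\mathbb B^d$ computed with $L=2$ and at most $W$ nonzero entries in $A_2$. They have the form
$$\sum_{j=1}^{n_2}c_j\sigma_k(g_j),\qquad g_j=\beta_{j0}+\sum_{\nu=1}^{n_1}\beta_{j\nu}\sigma_k(\lambda_\nu), \tag{1.2}$$
with $\lambda_\nu$ affine. A pair $(j,\nu)$ with $\nu\ge1$ and $\beta_{j\nu}\ne0$ is an *edge* of neuron $j$.

We place no bounds on the size of the weights. By homogeneity, the hidden weights can always be scaled below any prescribed bound at the expense of the output weights. The constants $c,C>0$ never depend on $n$.

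## 2 Lower Bounds for Exact Representation

This section proves the trade-off stated above. The first lemma says that any family of subspaces becomes nearly orthogonal after a small subspace is factored out. It is a variant of the results in [2, 6, 9], and the compactness step follows [3].

**Lemma 1.** *Let $(V_\mu)$ be finitely many subspaces of a finite-dimensional real vector space $E$, with $\sum_\mu\dim V_\mu\le a$, and let $\theta>0$. There are a subspace $Z$ with $\dim Z\le a/\theta$ and an inner product on $E/Z$ such that the orthogonal projections $\Pi_\mu$ onto the images $\bar V_\mu$ satisfy*
$$\sum_{\mu,\mu'}\operatorname{tr}(\Pi_\mu\Pi_{\mu'})\le2\theta a. \tag{2.1}$$
*Moreover, for every set $\mathcal M$ of indices,*
$$\sum_{\mu\in\mathcal M}\dim\bar V_\mu-\dim\sum_{\mu\in\mathcal M}\bar V_\mu\le\sum_{\mu\ne\mu'\in\mathcal M}\operatorname{tr}(\Pi_\mu\Pi_{\mu'}). \tag{2.2}$$

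*Proof.* Choose $Z$ to maximize $\sum_\mu\dim(V_\mu\cap Z)-\theta\dim Z$. Comparison with the zero subspace gives $\dim Z\le a/\theta$. Comparison with subspaces containing $Z$ gives
$$\sum_\mu\dim(\bar V_\mu\cap U)\le\theta\dim U\qquad\text{for every subspace }U\subset E/Z. \tag{2.3}$$

Fix a reference inner product on $E/Z$, and consider the quadratic forms $X$ with $0\prec X\preceq I$. We claim that
$$\sum_\mu\log\det(X|_{\bar V_\mu})\ge\theta\log\det X-C_0, \tag{2.4}$$
where $C_0$ does not depend on $X$.

Let $x_1\le\dots\le x_r\le1$ be the eigenvalues of $X$, with orthonormal eigenvectors $u=(u_1,\dots,u_r)$. By the Cauchy–Binet formula,
$$\det(X|_{\bar V_\mu})=\sum_{|S|=\dim\bar V_\mu}M_{\mu,S}(u)^2\prod_{l\in S}x_l,$$
where the $M_{\mu,S}(u)$ are the maximal minors of an orthonormal basis of $\bar V_\mu$ written in the basis $u$.

Call a tuple $(S_\mu)$ admissible if $\sum_\mu|S_\mu\cap\{1,\dots,l\}|\le\theta l$ for all $l$. Let $S_\mu$ be the set of $l$ at which $\dim(\bar V_\mu\cap\operatorname{span}(u_1,\dots,u_l))$ increases. This tuple is admissible by (2.3), and its minors are nonzero by triangularity. Hence the maximum of $\prod_\mu M_{\mu,S_\mu}(u)^2$ over admissible tuples is a positive continuous function of $u$. By compactness it has a positive lower bound.

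The numbers $\log(1/x_l)$ are nonnegative and nonincreasing. Summation by parts therefore gives $\sum_\mu\sum_{l\in S_\mu}\log(1/x_l)\le\theta\sum_l\log(1/x_l)$ for every admissible tuple. This proves (2.4).

By (2.4), the function
$$X\mapsto\sum_\mu\log\det(X|_{\bar V_\mu})-2\theta\log\det X$$
tends to $+\infty$ as $\det X\to0$, so it attains a minimum on $0\prec X\preceq I$. Take a minimizer $X$ as the inner product. If $X(v,v)=1$ and $0<\epsilon<1$, the form $X-\epsilon X(v,\cdot)^2$ is a competitor. Thus
$$\sum_\mu\log\big(1-\epsilon\|\Pi_\mu v\|_X^2\big)-2\theta\log(1-\epsilon)\ge0.$$
Letting $\epsilon\to0$ gives $\sum_\mu\Pi_\mu\preceq2\theta I$. Since $\operatorname{tr}\sum_\mu\Pi_\mu\le a$, we obtain (2.1).

Finally, let $G$ be the Gram matrix of the concatenated orthonormal bases of the $\bar V_\mu$, $\mu\in\mathcal M$. The left side of (2.2) is the multiplicity of the eigenvalue $-1$ of $G-I$. The right side is the squared Frobenius norm of $G-I$, which proves (2.2). ∎

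We can now prove the first main result.

**Theorem 1.** *Let $d\ge2$ and $k,K\ge1$. There is $c=c(d,k)>0$ with the following property. If $\rho\ge1$, $n_1\le cn$, and $\Sigma_n^K\subset\Sigma^k_{n_1,n_2}[\rho n]$, then*
$$n_1\,n_2^{\,d}\,\rho^{2(d-1)}\ge c\,n^d .$$

*Proof.* Put $N=\lceil(72\rho)^2\rceil$. It suffices to show that $n_1n_2^dN^{d-1}\gtrsim n^d$.

On a line, the function (1.2) has at most $n_1+kn_2(n_1+1)$ breakpoints, while a member of $\Sigma_n^K$ can have $n$. Hence $n_1n_2\gtrsim n$, which settles the case $N>n_1$. Assume $N\le n_1$, and set
$$m=\big\lceil(2(d+2)n_1/N)^{1/d}\big\rceil,\qquad R=m^dN,\qquad s=\lfloor n/R\rfloor .$$
For small $c$ we have $2(d+2)n_1\le R\le Cn_1\le n$, and so $sR\ge n/2$.

*Step 1: the target.* After a dilation we may work on an arbitrarily large ball. Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $Y=\{1,\dots,N\}^{d-1}$. As in Elekes' incidence example [8], take the $R$ *base hyperplanes*
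$$t=v\cdot y+z,\qquad v\in\{1,\dots,m\}^{d-1},\quad z\in\{1,\dots,mN\}.$$

A *window* is a point $p=(y,\tau)$ with $y\in Y$ and $\tau\in\{1,\dots,dmN\}$. There are $dmN^d$ windows, and each base hyperplane contains one above every $y\in Y$. Attach to $p$ the segment $\{y\}\times(\tau-\epsilon,\tau+\epsilon)$. Choose $\epsilon<1/2$ so small that no hyperplane meets the segments of $d+1$ affinely independent windows.

Replace each base hyperplane by $s$ nearby parallel ones,
$$\ell_i=t-v\cdot y-z-\xi_i,$$
where the $sR$ numbers $\xi_i\in(0,\epsilon)$ are algebraically independent over $\mathbb Q$. Let $f=\sum_i\sigma_K(\ell_i)\in\Sigma_n^K$, and fix a representation (1.2) of $f$ with at most $\rho n$ edges.

*Step 2: blocks.* If $\lambda_\nu$ depends on $t$, let $\mathcal W(\nu)$ be the set of windows whose segments contain a zero of $\lambda_\nu$. Otherwise let $\mathcal W(\nu)=\emptyset$. This set lies in a hyperplane and has at most one element above each $y$. A proper affine subspace of $\mathbb R^{d-1}$ contains at most $N^{d-2}$ points of $Y$. Therefore either the affine hull of $\mathcal W(\nu)$ is a nonvertical hyperplane $H(\nu)$, or $|\mathcal W(\nu)|\le N^{d-2}$.

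Call a base hyperplane *free* if it is none of the $H(\nu)$. We form blocks $\mu$, each with a set of windows $\mathcal W_\mu$.

- The indices $\nu$ with a common hyperplane $H(\nu)$ form a *first-layer block*. Its windows are those on that hyperplane.
- Each remaining $\nu$ is a first-layer block by itself, with the windows $\mathcal W(\nu)$.
- The $s$ indices $i$ of a free base hyperplane form a *target block*. Its windows are those on that hyperplane.

Distinct nonvertical hyperplanes agree over at most $N^{d-2}$ points of $Y$. Hence
$$|\mathcal W_\mu\cap\mathcal W_{\mu'}|\le N^{d-2}\qquad(\mu\ne\mu'). \tag{2.5}$$

*Step 3: linearization.* Let $F_0$ be the field generated by the coefficients of the $\lambda_\nu$. Its transcendence degree is at most $(d+1)n_1$. So the target blocks contain a set $\mathcal I$ of indices for which $(\xi_i)_{i\in\mathcal I}$ is algebraically independent over $F_0$ and
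$$|\mathcal I|\ge s(R-n_1)-(d+1)n_1\ge sR/2\ge n/4.$$

Extend $(\xi_i)_{i\in\mathcal I}$ to a transcendence basis of $\mathbb R$ over $F_0$. In characteristic zero, the partial derivatives $\partial/\partial\xi_i$ extend to derivations of $\mathbb R$. Together they give an additive map $\nabla:\mathbb R\to\mathbb R^{\mathcal I}$ that obeys the product rule and vanishes on $F_0$. It sends $\xi_i$ to the standard basis vector $e_i$.

Fix $i\in\mathcal I$ and $y\in Y$. The function $f(y,\cdot)$ has a breakpoint at $t_0=\tau+\xi_i$, where $p=(y,\tau)$ is a window of the block of $i$. First-layer breakpoints on this line belong to $F_0$, and $t_0$ does not. Thus each $g_j(y,\cdot)$ is a polynomial of degree at most $k$ near $t_0$. For some $j$, this polynomial $P$ is nonzero and vanishes at $t_0$, since otherwise (1.2) would be polynomial near $t_0$. *Assign* the pair $(i,y)$ to one such neuron $j$, at the window $p$.

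Some derivative $Q(t)=\sum_l q_lt^l$ of $P$, possibly $P$ itself, has a simple root at $t_0$. Applying $\nabla$ to $Q(t_0)=0$ gives
$$Q'(t_0)\,e_i=-\sum_l t_0^{\,l}\,\nabla q_l .$$
So $e_i$ lies in the span of the gradients of the coefficients of $P$. These coefficients are $F_0$-linear combinations of $\beta_{j0},\dots,\beta_{jn_1}$. We draw two consequences.

First, let $W_j$ be the number of edges of neuron $j$, and let $\mathcal I_j$ be the set of indices assigned to it for at least one $y$. Then $|\mathcal I_j|\le W_j+1$. If $W_j=0$, then $g_j$ is constant and $\mathcal I_j$ is empty. In all cases, $|\mathcal I_j|\le2W_j$.

Second, two polynomial pieces of $g_j$ on the segment of $p$ differ only by terms $\pm\beta_{j\nu}\lambda_\nu^k$ with $p\in\mathcal W(\nu)$. Let $T_{jp}$ be the span of the gradients of the coefficients of one such piece. Then $\dim T_{jp}\le k+1$, and every $i$ assigned to $j$ at $p$ satisfies
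$$e_i\in T_{jp}+\operatorname{span}\{\nabla\beta_{j\nu}:p\in\mathcal W(\nu)\}. \tag{2.6}$$

*Step 4: the pairs assigned to one neuron.* Fix $j$. Define
$$V_\mu=\begin{cases}\operatorname{span}\{\nabla\beta_{j\nu}:\nu\in\mu\}&\text{for a first-layer block},\\ \operatorname{span}\{e_i:i\in\mu\cap\mathcal I_j\}&\text{for a target block}.\end{cases}$$
Apply Lemma 1 with $a=3W_j$ and $\theta=\sqrt N$. After we discard at most $\dim Z\le3W_j/\sqrt N$ indices of $\mathcal I_j$, the remaining $e_i$ are linearly independent modulo $Z$. The discarded indices account for at most $3W_jN^{d-3/2}$ pairs.

Let $u_p$ be the number of remaining indices assigned to $j$ at $p$. Among the blocks with $p\in\mathcal W_\mu$, let $U_1$ be the sum of the $\bar V_\mu$ over first-layer blocks, and $U_2$ the sum over target blocks. The $u_p$ independent vectors lie in $U_2$. By (2.6), they also lie in $U_1+\bar T_{jp}$. Hence $\dim(U_1\cap U_2)\ge u_p-k-1$, and (2.2) gives
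$$u_p\le k+1+\sum_{\mu\ne\mu':\ p\in\mathcal W_\mu\cap\mathcal W_{\mu'}}\operatorname{tr}(\Pi_\mu\Pi_{\mu'}).$$
All the traces are nonnegative. Summing over $p$ and using (2.5) and (2.1), we get
$$\sum_pu_p\le(k+1)dmN^d+6W_jN^{d-3/2}.$$

*Step 5: conclusion.* Each of the $|\mathcal I|N^{d-1}$ pairs is assigned to a neuron, and $\sum_jW_j\le\rho n$. Therefore
$$\frac n4\,N^{d-1}\le(k+1)d\,n_2\,mN^d+9\rho n\,N^{d-3/2}.$$
Since $\sqrt N\ge72\rho$, it follows that $n\le8(k+1)d\,n_2mN$. Finally, $(mN)^d=RN^{d-1}\le Cn_1N^{d-1}$, which proves the theorem. ∎

**Corollary 1.** *Let $d\ge2$ and $k,K\ge1$. Suppose that every $f\in\Sigma_n^K$ is represented by a ReLU$^k$ network with two hidden layers of width at most $w$.*

*(a) Without any further assumption, $w\ge c\,n^{\frac{3d-2}{5d-3}}$.*

*(b) If the networks have at most $\rho n$ nonzero weights, where $\rho\ge1$, then $w\ge c\,n^{\frac d{d+1}}\rho^{-\frac{2(d-1)}{d+1}}$.*

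*Proof.* Both bounds are clear if $w\ge cn$. Otherwise (b) is Theorem 1 with $n_1=n_2=w$. For (a), apply Theorem 1 with $\rho=\max(1,w^2/n)$. This gives either $w^{d+1}\gtrsim n^d$ or $w^{5d-3}\gtrsim n^{3d-2}$, and each implies (a). ∎

**Remark 1.** The exponent in (a) is $4/7$ in the plane and increases to $3/5$ with $d$. Thus the univariate $\sqrt n$ theorem of [5] fails for two hidden layers in every higher dimension. Since $k=K=1$ is allowed, this applies to ordinary ReLU networks.

Theorem 1 matters most when $K=k^2$, which includes ReLU. For smaller $K$, the smoothness of $\sigma_k$ gives a stronger obstruction at a point where many hyperplanes meet.

**Theorem 2.** *Let $d,k\ge2$ and $1\le K<k^2$. In (1.1), suppose that all $a_i\ne0$ and that the sets $\{\ell_i=0\}$ are distinct hyperplanes through the origin. Then every ReLU$^k$ network that represents $f$, of any depth, has at least $n/(k-1)$ neurons.*

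*Proof.* We process the neurons in order and maintain a nonzero homogeneous polynomial $\Phi$, initially $1$. We keep the following property for every function $g$ computed so far. On each connected component $\Gamma$ of $\{\Phi\ne0\}$ there is a polynomial $Q_\Gamma$ with
$$g(sx)=Q_\Gamma(sx)+\mathcal O(s^{k^2})\quad\text{as }s\downarrow0,\qquad\text{for each }x\in\Gamma,$$
and the part $q$ of $Q_\Gamma$ of degree less than $k$ does not depend on $\Gamma$. The inputs have this property. It survives affine combinations and the addition of factors to $\Phi$.

Consider $\sigma_k(g)$. If $q=0$, then $\sigma_k(g(sx))=\mathcal O(s^{k^2})$, and we use the zero polynomial. Otherwise, multiply $\Phi$ by the lowest nonzero homogeneous part $q_0$ of $q$. On each new component use $Q_\Gamma^k$ or $0$, according to the sign of $q_0$. If $q_0$ is constant, the same choice is made everywhere. If it is not, neither choice has terms of degree less than $k$. So the property persists, and $\deg\Phi$ grows by at most $k-1$.

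Since $f(sx)=s^Kf(x)$ and $K<k^2$, the function $f$ is polynomial on each final component. Hence $\Phi$ vanishes on all $n$ hyperplanes, and $\deg\Phi\ge n$. ∎

In particular, for $d,k\ge2$, the width in [11, Lemma 3] is optimal in the worst case up to a factor depending on $k$ and $L$. The next section shows that typical networks behave differently.

## 3 Optimal Width for Equidistributed Shallow Networks

In this section we normalize $(\omega_i,b_i)\in\mathbb S^{d-1}\times[-1,1]$ in (1.1) and exclude concentration of these parameters.

**Definition 3 (Equidistribution).** The network (1.1) is *$\kappa$-equidistributed* if every ball of radius $r\ge n^{-1/(d+1)}$ contains at most $\kappa nr^d$ of the points $(\omega_i,b_i)$, counted with multiplicity.

We begin with the construction that will match the lower bound. As in the univariate argument of [5], functions with disjoint supports share one neuron. As in [11], the first $L-1$ layers only raise the power of the activation.

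**Lemma 2.** *Let $L\ge2$ and $1\le k\le K\le k^L$. Every $\kappa$-equidistributed $f\in\Sigma_n^K$ is represented on $\mathbb B^d$ by a ReLU$^k$ network of depth $L$, width at most $Cn^{d/(d+1)}$, and at most $Cn$ nonzero parameters. Here $C=C(d,k,L,\kappa)$.*

*Proof.* We use the following consequence of polarization. If $V$ is a finite-dimensional space of functions, the $r$-th powers of the elements of a nonempty open subset of $V$ span all products of $r$ elements of $V$.

Let $D=k^{L-1}$ and $m=\lfloor n^{1/(d+1)}\rfloor$. Take a $1/m$-net of $\mathbb S^{d-1}$ with at most $Cm^{d-1}$ points. Assign each $i$ to a *cell* $(e,\tau)$, with $e$ in the net and $\tau\in\{-m,\dots,m\}$, such that $|\omega_i-e|\le1/m$ and $|b_i+\tau/m|\le1/m$. There are at most $Cm^d$ cells, and each receives at most $Cm$ indices.

Fix a cell and put $z=m\,e\cdot x-\tau$. Its indices satisfy $|m\ell_i-z|\le2$ on $\mathbb B^d$. We choose a bounded number of functions $\sigma_D(\lambda)$, with $\lambda$ affine, whose span $V$ on $\mathbb B^d$ contains:

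1. the space $\mathcal P_D$;
2. for each $p\in\mathcal P_D$ and each sign, a function $v_p^\pm$ that equals $0$ where $z\le\pm4-1$ and equals $p$ where $z\ge\pm4+1$;
3. two B-splines $\chi^\pm$ of degree $D$ in $z$, positive where $|z\mp4|<2$ and zero elsewhere.

For 1, apply the polarization fact to the affine functions that are positive on $\mathbb B^d$. For 2, apply it to those with $|\lambda-(z\mp4)|<1$ on $\mathbb B^d$. For 3, use the truncated power formula. Each $\sigma_D(\lambda)$ is computed by a chain of $L-1$ neurons, so the first $L-1$ layers have width at most $Cm^d$.

Since $K-k\le k(D-1)$, the polynomial $a_i\ell_i^{K-k}$ is a sum of boundedly many terms $\pm u^k$, with $u\in\mathcal P_{D-1}$ positive on $\mathbb B^d$. Thus $a_i\sigma_K(\ell_i)$ is a sum of boundedly many terms $\pm\sigma_k(p)$, where $p=\ell_iu\in\mathcal P_D$. For each term define two elements of $V$,
$$G=v_p^--v_p^++\Omega(\chi^+-\chi^-),\qquad U=p-v_p^++\Omega\chi^+ .$$
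We have $G=p$ where $|z|\le2$, and $G=0$ where $|z|\ge6$. Because $p$ has the sign of $\ell_i$, a large constant $\Omega$ makes $G\ge0$ where $z\ge2$ and $G\le0$ where $z\le-2$. Also $U=p$ where $z\le2$, and $U=G$ where $z\ge-2$. Checking the three ranges of $z$ gives
$$\sigma_k(p)=\sigma_k(G)+p^k-U^k\qquad\text{on }\mathbb B^d .$$

The signed sum of all the terms $p^k-U^k$ of a cell lies in $\operatorname{span}\{v^k:v\in V\}$. This space has bounded dimension, and $v^k=\sigma_k(v)+(-1)^k\sigma_k(-v)$. These terms therefore cost $Cm^d$ neurons of layer $L$ in total.

Number the terms $\pm\sigma_k(G)$ within each cell. Group the terms that have the same $e$, the same residue of $\tau$ modulo $12$, the same number and the same sign. There are at most $Cm^{d-1}\cdot Cm$ groups. Within a group the sets $\{G\ne0\}$ are disjoint, so $\sum\sigma_k(G)=\sigma_k(\sum G)$ is a single neuron. Each $G$ contributes boundedly many weights, and the total number of nonzero parameters is at most $C(n+m^d)\le Cn$. ∎

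The second main result shows that this width cannot be improved with two hidden layers. This remains so if the parameter budget is multiplied by any constant and exact representation is relaxed to approximation with arbitrary accuracy.

**Theorem 3.** *Let $d\ge2$, $k,K\ge1$ and $\kappa,\rho\ge1$. Let $f$ in (1.1) be $\kappa$-equidistributed, with all $a_i\ne0$ and with $b_1,\dots,b_n$ algebraically independent over $\mathbb Q$. If $f$ lies in the $L^2(\mathbb B^d)$-closure of $\Sigma^k_{w,w}[\rho n]$, then*
$$w\ge c\,n^{d/(d+1)},\qquad c=c(d,k,\kappa,\rho)>0 .$$

*Proof.* We may assume that $n$ is large. Put $m=n^{1/(d+1)}$ and $\Delta=\dim\mathcal P_k$. We suppose that $w\le cn/m$ and reach a contradiction for small $c$.

*Step 1: passing to the limit.* Take networks (1.2) converging to $f$, all with the same set of edges. Fix a nonprincipal ultrafilter on $\mathbb N$. The sequences of parameters define elements of the corresponding ultrapower $\mathbb R^*$, which is an ordered field. Discard the $\lambda_\nu$ that are zero over $\mathbb R^*$.

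For a subfield $F\subset\mathbb R^*$, let $\operatorname{res}F\subset\mathbb R$ be the field of standard parts of its finite elements. For a nonzero polynomial $g$ over $F$, divide $g$ by the largest absolute value of a coefficient and take standard parts. This gives a nonzero polynomial $[g]$ over $\operatorname{res}F$. Applying this operation to algebraic relations shows that
$$\operatorname{trdeg}(\operatorname{res}F'/\operatorname{res}F)\le\operatorname{trdeg}(F'/F)\qquad(F\subset F'). \tag{3.1}$$
On a compact set where $[g]$ has no zero, almost all terms of the sequence defining $g$ have the sign of $[g]$. Here "almost all" refers to the ultrafilter.

Call the nonempty sets $\{[\lambda_\nu]=0\}$ *limit hyperplanes*. For $x$ outside them, define the polynomial
$$g_{j,x}=\beta_{j0}+\sum_{\nu:\ [\lambda_\nu](x)>0}\beta_{j\nu}\lambda_\nu^k .$$
We claim that if such an $x$ is interior to $\mathbb B^d$ and $\ell_i(x)=0$, then
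$$g_{j,x}\ne0\quad\text{and}\quad\ell_i\text{ divides }[g_{j,x}]\qquad\text{for some }j. \tag{3.2}$$
Otherwise there is a nearby point of $\{\ell_i=0\}$ at which no other $\ell_{i'}$ vanishes, and no $[g_{j,x}]$ with $g_{j,x}\ne0$ vanishes. On a small ball around that point, almost all the networks are polynomials of degree at most $k^2$. Their limit $f$ is then a polynomial there too, which is false.

Under (3.2), $b_i$ is algebraic over the field generated by the coefficients of $[g_{j,x}]$, because $\ell_i$ is a linear factor normalized by $|\omega_i|=1$.

*Step 2: decoding.* For a set $S$ of edges, let $F_S$ be the field generated by the coefficients of the polynomials $\beta_{j\nu}\lambda_\nu^k$ with $(j,\nu)\in S$. Say that $S$ *decodes* $i$ if $b_i$ is algebraic over $(\operatorname{res}F_S)(b_1,\dots,b_{i-1})$. This property passes to supersets of $S$. The undecoded $b_i$ form a transcendence basis of $(\operatorname{res}F_S)(b_1,\dots,b_n)$ over $\operatorname{res}F_S$. By (3.1) and the independence of the $b_i$,
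$$S\text{ decodes at most }\Delta|S|\text{ indices}. \tag{3.3}$$

*Step 3: target hyperplanes far from the first layer.* For a small $\eta=\eta(d,\kappa)\in(0,1)$, equidistribution gives $|b_i|\le1-\eta$ for at least $n/2$ indices. Hence, for some $\gamma=\gamma(d,\kappa)>0$, at least $2\gamma n$ of the points $(\omega_i,b_i)$ lie within $\eta/10$ of one point $(\omega_0,b_0)$ with $|\omega_0|=1$ and $|b_0|\le1-\eta$.

Use orthonormal coordinates $(y,t)$ centered at $-b_0\omega_0$, with the $t$-axis along $\omega_0$. Give $Q=\{|y|\le\eta/2\}$ its normalized Lebesgue measure. The cylinder $Q\times[-\eta/2,\eta/2]$ is interior to $\mathbb B^d$. The selected hyperplanes are graphs $t=\phi_i(y)$ with $|\phi_i|<\eta/2$ on $Q$.

Write the nonvertical limit hyperplanes as $t=\psi_\nu(y)$. We call $\psi_\nu(y)$ the *height* of the edges $(j,\nu)$ at $y$. The parameters $(\omega_i,b_i)$ are a Lipschitz function of $\phi_i$. By equidistribution, each $\psi_\nu$ is therefore uniformly within $1/m$ of at most $Cnm^{-d}=Cm$ of the $\phi_i$. Since $Cmw\le Ccn$, for small $c$ there is a set $\mathcal I$ of at least $\gamma n$ selected indices with $\sup_Q|\phi_i-\psi_\nu|>1/m$ for all $\nu$. The differences are affine, so for every $J\ge1$,
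$$\big|\{y\in Q:|\phi_i(y)-\psi_\nu(y)|\le1/J\}\big|\le C_1m/J\qquad(i\in\mathcal I). \tag{3.4}$$

*Step 4: small decoding sets.* Put
$$q=\lceil4\Delta\rho/\gamma\rceil,\qquad J=\lfloor\gamma n/(4\Delta w)\rfloor .$$
The ratio $J/m$ can be made arbitrarily large by decreasing $c$. For almost every $y$, none of the points $(y,\phi_i(y))$, $i\in\mathcal I$, lies on a limit hyperplane. Fix such a $y$, and assign each $i\in\mathcal I$ to a neuron $j$ satisfying (3.2) at this point.

For each $j$, split $[-\eta/2,\eta/2)$ into $J$ equal half-open intervals. List the heights of the edges of $j$ in increasing order, with multiplicity, and remove every $q$-th height from the line. Each resulting interval has length at most $1/J$ and contains the heights of fewer than $q$ edges of $j$. The number of pairs (neuron, interval) is at most
$$wJ+\rho n/q\le\gamma n/(2\Delta).$$

Fix one pair, and let $S$ be the set of edges of $j$ with heights in the interval. Consider the indices $i$ assigned to $j$ with $\phi_i(y)$ in the interval. The corresponding polynomials $g_{j,x}$ differ only by terms $\pm\beta_{j\nu}\lambda_\nu^k$ with $(j,\nu)\in S$. They are all defined over the field $F'$ obtained by adjoining the $\Delta$ coefficients of one of them to $F_S$. By Step 1, the corresponding $b_i$ are algebraic over $\operatorname{res}F'$. By (3.1), $S$ decodes all but at most $\Delta$ of these indices.

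Call $y$ *good* for $i$ if $i$ is decoded by a set of fewer than $q$ edges whose heights at $y$ are within $1/J$ of $\phi_i(y)$. We have shown that almost every $y$ is good for at least half of $\mathcal I$. Consequently, at least $|\mathcal I|/4$ indices have a set of good $y$ of measure at least $1/4$.

*Step 5: sampling.* Fix one of these indices $i$, and choose decoding sets of fewer than $q$ edges one after another. Suppose $u$ sets have been chosen. By (3.4), the set of $y$ at which one of their edges has height within $1/J$ of $\phi_i(y)$ has measure at most $uqC_1m/J$. While this is below $1/4$, some good $y$ supplies a decoding set disjoint from the earlier ones. So $i$ has at least $J/(4qC_1m)$ pairwise disjoint decoding sets.

Let $\pi=\gamma/(8\Delta\rho)$, and take $c$ so small that $J/(4qC_1m)\ge\pi^{-q}$. Form a random set $S$ by including each edge independently with probability $\pi$. Each of the indices above is decoded by $S$ with probability at least $1-e^{-1}>1/2$. The expected number of decoded indices therefore exceeds
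$$\gamma n/8=\Delta\pi\rho n\ge\Delta\,\mathbb E|S|.$$
This contradicts (3.3). ∎

**Corollary 2.** *Let $d\ge2$ and $1\le k\le K\le k^2$, and fix a sufficiently large constant $\rho$. Draw $(\omega_i,b_i)$, $i=1,\dots,n$, independently and uniformly from $\mathbb S^{d-1}\times[-1,1]$. With probability tending to $1$, the following holds for all nonzero $a_1,\dots,a_n$. The least $w$ with $f\in\Sigma^k_{w,w}[\rho n]$ is of order*
$$n^{d/(d+1)},$$
*and so is the least $w$ for which $f$ lies in the $L^2$-closure of that class.*

*Proof.* The $b_i$ are almost surely algebraically independent. Let $r_0=n^{-1/(d+1)}$, and cover the parameter set by balls of radius $r_0$ centered at a maximal $r_0$-separated set. Each ball has expected count at most $Cn^{1/(d+1)}$. By Chernoff's inequality and a union bound, all counts are at most $C'n^{1/(d+1)}$ with probability tending to $1$. A ball of radius $r\ge r_0$ meets at most $C(r/r_0)^d$ of these balls, so $f$ is $\kappa(d)$-equidistributed. Now apply Lemma 2 and Theorem 3. ∎

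## 4 Approximating Functions from Variation Spaces

In this section we apply Lemma 2 to the approximation problem of [11, Theorem 3].

**Definition 4 (Variation space).** The unit ball of $\mathcal K_1(\mathbb P_K^d)$ is the $L^2(\mathbb B^d)$-closure of the set of finite sums (1.1) with $(\omega_i,b_i)\in\mathbb S^{d-1}\times[-1,1]$ and $\sum_i|a_i|\le1$.

**Theorem 4.** *Let $L\ge2$ and $1\le k\le K\le k^L$. For every $f$ in the unit ball of $\mathcal K_1(\mathbb P_K^d)$ there is a ReLU$^k$ network $f_n$ of depth $L$ and width at most $Cn$ such that*
$$\|f-f_n\|_{L^2(\mathbb B^d)}\le C\,n^{-\frac12-\frac{2K+1}{2d}-\frac{2K+1}{2d^2}},\qquad C=C(d,k,L).$$

*Proof.* Let $M=n^{1+1/d}$ and $\delta=M^{-1/d}$. Let $\Lambda$ be the set of affine functions given by a maximal $\delta$-separated subset of $\mathbb S^{d-1}\times(-1,1)$, so that $|\Lambda|\asymp M$. Define
$$X=\Big\{\sum_{\lambda\in\Lambda}p_\lambda\mathbf 1_{\{\lambda>0\}}:\ p_\lambda\in\mathcal P_K\Big\}.$$
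For affine $u$ we have, boundedly and almost everywhere as $\epsilon\downarrow0$,
$$\epsilon^{-K}\sum_{l=0}^K(-1)^{K-l}\binom Kl\sigma_K(\lambda+l\epsilon u)\longrightarrow K!\,u^K\mathbf 1_{\{\lambda>0\}} .$$
Let $u$ range over a fixed finite set whose $K$-th powers span $\mathcal P_K$. For small $\epsilon$, the normalized functions $\lambda+l\epsilon u$ form a $C$-equidistributed list of length comparable to $M$. By Lemma 2, $X$ lies in the closure of the networks of depth $L$ and width $CM^{d/(d+1)}=Cn$.

By density we may assume that $f=\sum_ia_i\sigma_K(\ell_i)$ is a finite sum with $\sum_i|a_i|\le1$. Let $\lambda_i\in\Lambda$ be nearest to $\ell_i$, and put
$$r_i=\sigma_K(\ell_i)-\ell_i^K\mathbf 1_{\{\lambda_i>0\}}.$$
This function vanishes unless $|\ell_i|\le C\delta$, so $\|r_i\|_{L^2}\le C\delta^{K+1/2}$. Moreover, $f-\sum_ia_ir_i\in X$.

Maurey's lemma (see [17]) states that an absolutely convex combination of Hilbert space vectors of norm at most $r$ is within $r/\sqrt n$ of a linear combination of $n$ of them. Applying it to $\sum_ia_ir_i$ shows that $f$ is within $Cn^{-1/2}\delta^{K+1/2}$ of an element of $X$ plus a combination of $n$ of the $\sigma_K(\ell_i)$. Each of these $n$ terms costs bounded width, by Lemma 2 applied to a single neuron. Substituting the value of $\delta$ finishes the proof. ∎

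**Remark 2.** The gain over [11] is the factor $n^{-(2K+1)/(2d^2)}$ at the same depth and the same order of width. It is not a gain in the number of parameters, which here is $\mathcal O(n^{1+1/d})$. We do not claim that this exponent is optimal.

## 5 Conclusions

In dimension $d\ge2$, the number of parameters does not determine how narrow a representation of a shallow network can be. With two hidden layers, the worst-case width exceeds $\sqrt n$ by a power of $n$, however the layers are connected. With the linear parameter budget of [11], the width for a typical shallow network can be lowered from $n$ to $n^{d/(d+1)}$ and no further. For concurrent hyperplanes and $K<k^2$, depth saves at most a constant factor in the number of neurons of an exact representation.

Three questions remain open. We do not know whether the sparsity assumption can be removed from Theorem 3. The proofs of Theorems 1 and 3 use that the first layer has few singular hyperplanes, and they do not extend to three hidden layers. Finally, Theorem 3 gives no quantitative lower bound on the error, so it does not determine the best rate on variation spaces in terms of width.
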